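# Comparing typical and average gradients of variational quantum landscapes at any depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information content of a variational landscape counts slopes above a threshold, so it responds to typical gradients. It is used to estimate the root-mean-square gradient, which rare points can dominate. We ask whether adding gates to a circuit can separate these two quantities without limit, and we prove that it cannot. If the Heisenberg-evolved observable spans a space of dimension $D$, the $L^r$ norm of the gradient is at most $(2r)^{18D}$ times its $L^2$ norm, for any generators and any number of gates. The geometric mean of the gradient norm obeys a depth-independent lower bound as well. We deduce bounds on the average gradient from information content that need no Gaussian approximation. A loss exponential in $D$ is unavoidable, and a single dephased qubit violates every depth-independent bound.

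## I. Introduction

The trainability of a variational quantum algorithm is usually judged by the second moment of its gradient. A barren plateau (BP) is the exponential decay of this moment with the number of qubits [1, 2]. An optimizer, however, starts from a typical point, and the second moment may come from a small part of parameter space.

This distinction is central to the method of Pérez-Salinas, Wang and Bonet-Monroig [3]. They estimate the average gradient norm from the information content (IC) [4] of slopes along a random walk, and the method has since been run on up to 102 qubits [5]. Their bounds approximate the slopes by a single Gaussian, which is accurate when the gradient norm varies little over the landscape. Otherwise IC locates only a quantile of the slopes. How far can that quantile lie from the average, and can the gap grow indefinitely with depth?

Earlier results treat special ensembles. The variance is known for circuits that form a design on their dynamical Lie group [6, 7]. Limiting distributions are known for Haar-random circuits [8, 9] and for wide circuits with small light cones [10]. Finite-sample guarantees for general circuits have additive error [11]. For an arbitrary circuit of $m$ Pauli rotations, Mahler's inequality [12] bounds the gap by $e^{O(m)}$. Hypercontractivity [13] and the Carbery–Wright inequality [14] depend on a degree, which here grows with $m$. We know of no earlier bound that holds for all circuits and is independent of $m$.

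We prove such a bound. Its core is a moment inequality for products of independent random unitaries, in which the dimension plays the role of the degree. The closest analogues are Nazarov's inequality for exponential sums in one variable [15] and the length-independent sensitivity and Fourier bounds for regular branching programs [16, 17]. The proof follows Burkholder's special-function method [18], with a function built from resolvents.

Section II fixes the setting. Section III states the moment inequality and its consequences for IC. Section IV shows what cannot be improved and revisits an unexplained observation of Ref. [3]. Section V lists what remains open, and Appendix A contains the proofs.

## II. Background

### A. Parameterized quantum circuits

We consider the $n$-qubit landscape
$$
C(\theta)=\operatorname{tr}\big[\rho\,U^\dagger(\theta)\hat O\,U(\theta)\big],\qquad U(\theta)=e^{-i\theta_mV_m}W_m\cdots e^{-i\theta_1V_1}W_1 ,
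$$
where $\rho$ is a state, the $W_j$ are fixed unitaries, and $\hat O$ and the $V_j$ are Hermitian. The parameters are independent. Each is either Gaussian, with any mean and positive variance, or uniform on $[0,2\pi)$. In the uniform case we require the eigenvalue differences of $V_j$ to be integers, so that $C$ is periodic.

We assume that $C$ is not constant, and define
$$
\Gamma^2=\mathbb E\|\nabla C(\theta)\|^2,\qquad D=\dim\operatorname{span}\{U^\dagger(\theta)\hat O\,U(\theta):\theta\in\mathbb R^m\}.
$$
Always $D\le4^n$. If $i\hat O$ lies in a Lie algebra preserved by all gates, $D$ is at most the dimension of that algebra. For instance, $D\le n(2n-1)$ for a quadratic observable in a free-fermion circuit.

A function has *degree one* if it is a trigonometric polynomial with frequencies in $\{-1,0,1\}$ in each variable. Circuits of Pauli rotations have this property. We write $\|f\|_r=(\mathbb E|f|^r)^{1/r}$, and logarithms are natural unless a base is shown.

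### B. Information content

As in Ref. [3], we model two consecutive slopes of the walk by directional derivatives,
$$
X_k=\nabla C(\theta^{(k)})\cdot\delta^{(k)},\qquad k=1,2 .
$$
Each $\theta^{(k)}$ has the law above, and the two points may be coupled in any way. The directions are uniform on the unit sphere, independent of each other and of the points.

A slope receives the symbol $+$ if it exceeds $\epsilon$, the symbol $-$ if it is below $-\epsilon$, and $\odot$ otherwise. If $p_{ab}$ is the exact probability of the pair of symbols $ab$, the IC is
$$
H(\epsilon)=\sum_{a\ne b}h(p_{ab}),\qquad h(x)=-x\log_6x .
$$
The threshold $\epsilon_{\rm M}$ maximizes $H$. For a tolerance $\eta$, the threshold $\epsilon_{\rm S}$ is $\inf\{\epsilon>0:H(\epsilon)\le\eta\}$. Both are multiplied by $\sqrt m$ to estimate $\Gamma$. We write $H_0=\log_62\approx0.39$.

## III. Connection between typical and average gradients

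### A. Moments of unitary products

**Definition 1 (Unitary program).** A unitary program of width $N$ is a function
$$
f(x)=\phi^\dagger g(x)\psi,\qquad g(x)=e^{-ix_mA_m}\cdots e^{-ix_1A_1},
$$
with $\phi,\psi\in\mathbb C^N$ and Hermitian $A_j$. The $x_j$ are independent. Each is Gaussian, or is uniform on $[0,2\pi)$ with $A_j$ of integer spectrum.

Fixed unitaries between the factors can be removed by conjugating the $A_j$. Thus fixing or shifting some variables gives another program of the same width.

The matrix $g\psi\psi^\dagger g^\dagger$ fluctuates only along unitary orbits. To compare it with its mean, we therefore need concavity only in those directions. Call a smooth function $\Phi$ on positive definite matrices *orbit-concave* if
$$
\frac{d^2}{dt^2}\Phi(M+t\Delta)\Big|_{t=0}\le0
$$
for every $M>0$ and every $\Delta=-i[A,M]$ with $A$ Hermitian.

**Lemma 1.** If $\Phi$ is orbit-concave, $\Sigma>0$, and $g$ is as in Definition 1, then $\mathbb E\,\Phi(g\Sigma g^\dagger)\le\Phi(\mathbb E\,g\Sigma g^\dagger)$.

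The proof is in Appendix A.1. The main step is to show that a convex power of a linear function is comparable to an orbit-concave function.

**Lemma 2.** Let $p\ge1$, let $\phi\in\mathbb C^N$ be nonzero, and put $\ell(M)=\phi^\dagger M\phi$. There is a smooth function $G$ such that $G^p$ is orbit-concave and
$$
\ell\le G\le(4p)^{18N}\ell .
$$

The proof is in Appendix A.2. The function $G$ gives more weight to the smaller eigenvalues of $M$. A perturbation that mixes two eigenvectors lowers the smaller eigenvalue to second order, and this loss pays for the fluctuation of $G$.

**Theorem 1 (Moments at any depth).** Every unitary program of width $N$ satisfies
$$
\|f\|_r\le(2r)^{9N}\|f\|_2\qquad\text{for all }r\ge2 .
$$

The proof is in Appendix A.3. The bound is independent of the number of factors, the generators and the Gaussian variances.

Only the numerical constants can be improved. For a standard Gaussian $x$, the functions $t^{1-N}(e^{itx}-1)^{N-1}$ are programs of width $N$ and converge to $(ix)^{N-1}$ as $t\to0$. By Stirling's formula, the ratio of norms of this limit is of order $(r/2)^{(N-1)/2}$.

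### B. Typical size of the gradient

Theorem 1 shows that $|f|$ is comparable to $\|f\|_2$ with probability $e^{-O(N)}$. To reach the median we also need to control small values. For $\|f\|_2>0$, let
$$
\Lambda(f)=\log\mathbb E|f|^2-\mathbb E\log|f|^2\ \ge 0 .
$$

**Theorem 2 (Geometric mean at any depth).** Every nonzero unitary program of width $N$ satisfies $\Lambda(f)\le e^{150N}$. If its $m$ variables are uniform and it has degree one, then also
$$
\Lambda(f)\le c_0N(1+\log m),
$$
where $c_0$ is an absolute constant.

The proof is in Appendix A.4. Both theorems transfer to variational landscapes.

**Lemma 3.** The landscape $C$ is a unitary program of width $D$. For every fixed $v\in\mathbb R^m$, the difference $C(\theta+v)-C(\theta)$ is a unitary program of width $2D$.

**Corollary 1.** For all $r\ge2$,
$$
\big(\mathbb E\|\nabla C\|^r\big)^{1/r}\le(2r)^{18D}\,\Gamma,\qquad \mathbb E\log\|\nabla C\|^2\ge\log\Gamma^2-L ,
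$$
with $L=e^{300D}$. For uniform parameters and degree one, we may also take $L=2c_0D(1+\log m)$.

The proofs are in Appendix A.5. By Lemma 3, Theorems 1 and 2 also cover finite differences of any step length.

### C. Information content bounds the average gradient

The IC first constrains the probability $P=\operatorname{Prob}(|X_1|>\epsilon)$. The next lemma adapts the entropy arguments of Ref. [3] to our setting.

**Lemma 4.** For every $\epsilon$ we have $P\le H(\epsilon)/H_0$. If $H(\epsilon)>H_0$, there is a unique $q\in(0,1/4]$ with $4h(q)=H(\epsilon)-H_0$, and $2q\le P\le1-2q$.

Combining this with Corollary 1 gives one bound for each regime of the IC.

**Theorem 3 (High IC).** If $H(\epsilon)>H_0$, for example at $\epsilon=\epsilon_{\rm M}$, then
$$
\sqrt{2q}\ \le\ \frac{\Gamma}{\epsilon\sqrt m}\ \le\ \exp\Big(\frac12+\frac{L+2}{4q}\Big).
$$

**Theorem 4 (Low IC).** If $\eta\le e^{-150D}/16$, then $\Gamma\le2\epsilon_{\rm S}\sqrt m$.

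The proofs are in Appendix A.6. The value $H\approx0.8$ reported in Ref. [3] gives $q\approx0.07$. At any such fixed value, the error factor in Theorem 3 is bounded in terms of $D$ alone. For Pauli rotations it is also at most $(em)^{O(D)}$.

Corollary 1 also gives a guarantee with relative error. The mean of $S$ independent copies of $mX_1^2$ estimates $\Gamma^2$ with relative variance at most $3e^{150D}/S$, however small $\Gamma$ is and however many gates there are.

## IV. Information content on product landscapes

Product landscapes show that the dependence on $D$ is real.

**Theorem 5.** Let $C=\prod_{j=1}^mc(\theta_j)$, with uniform parameters and $c$ a nonconstant real trigonometric polynomial. Fix $0<\eta<H_0<H_1$. As $m\to\infty$,
$$
\frac{\log\Gamma}{m}\to\log\|c\|_2,\qquad\frac{\log\epsilon}{m}\to\mathbb E\log|c| .
$$
The second limit holds for $\epsilon=\epsilon_{\rm S}$ and for any thresholds with $H(\epsilon)\ge H_1$.

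For independent sample points the maximum of $H$ is at least $6h(1/9)\approx0.82$, so the theorem applies to $\epsilon_{\rm M}$.

**Corollary 2 (Exponential loss).** For every $m\le2^n-2$ there is an $n$-qubit landscape of degree one with $D=m+1$ on which the thresholds of Theorem 5 satisfy
$$
\Gamma/(\epsilon\sqrt m)=2^{D/2+o(D)} .
$$
On the same landscape, $H(\epsilon)\le e^{-\Omega(D)}$ already at $\epsilon=0.95^m\,\Gamma/\sqrt m$.

The proofs are in Appendix A.7. The tolerance in Theorem 4 must therefore be exponentially small in $D$. For degree one, the exponent in Theorem 3 is optimal up to a factor $O(\log m)$. In terms of qubits, the error can be doubly exponential.

**The global cost function.** Ref. [3] found that $\epsilon_{\rm M}\sqrt m$ increases with depth for the global cost, and left this unexplained. The fitted exponent of $2^{\alpha n}$ moves from $\alpha=-1.41$ to $\alpha=-1.06$.

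Consider one layer of single-qubit rotations, the introductory example of Ref. [2]. Here $c=\cos^2(\theta/2)$, and Theorem 5 gives, for independent sample points,
$$
\epsilon_{\rm M}=4^{-n+o(n)},\qquad\Gamma=(3/8)^{n/2+o(n)} .
$$
The two exponents are $-2$ and about $-0.71$. For a Haar-random state, the typical and root-mean-square overlaps both have exponent $-1$. The typical value thus starts below the deep-circuit scale while the average starts above it. This suggests that the observed increase belongs to the quantile and not to $\Gamma$. We do not prove monotonicity at intermediate depths.

**Noise.** Unitarity is essential. Start one qubit in $|0\rangle$, follow each rotation $R_y(\theta_j)$ by complete dephasing in the $Z$ basis, and measure $Z$. Then $C=\prod_j\cos\theta_j$. By Theorem 5, IC underestimates $\Gamma$ by $2^{m/2+o(m)}$, although the system never grows.

## V. Conclusions

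For unitary circuits with independent parameters, the gap between typical and average gradients is controlled by the dimension explored by the observable. Increasing the depth cannot enlarge it indefinitely. This gives IC a guarantee for every ansatz, with no assumption of mixing or Gaussian behavior.

The bounds improve on $e^{O(m)}$ when the number of parameters is large compared with $D$. Their numerical constants are far from practical. The moment inequality has the optimal form in both $r$ and $N$, but we have not found the optimal depth-independent bound on $\Lambda$. It lies between $\Omega(N)$ and $e^{O(N)}$. A linear bound would be the analogue of the Carbery–Wright inequality for unitary products.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

First take one factor, with a Gaussian variable of mean $x_0$ and variance $v$. For a standard Gaussian $\xi$, put
$$
M(x,\tau)=\mathbb E\,e^{-i(x+\sqrt\tau\xi)A}\,\Sigma\,e^{i(x+\sqrt\tau\xi)A}.
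$$
These matrices lie in a compact set of positive definite matrices, and their derivatives are bounded. They satisfy $\partial_xM=-i[A,M]$ and $\partial_\tau M=\frac12\partial_x^2M$. Hence $F=\Phi(M)$ obeys
$$
\tfrac12\partial_x^2F-\partial_\tau F=\tfrac12\operatorname{Hess}\Phi\,[\partial_xM,\partial_xM]\le0 .
$$
It follows that $\mathbb E\,F(x_0+\sqrt t\,\xi,\,v-t)$ is nonincreasing in $t\in[0,v]$. Comparing the endpoints gives the claim. The uniform case follows as $v\to\infty$, since the Gaussian law modulo $2\pi$ converges to the uniform law.

For several factors, note that $M\mapsto\Phi(WMW^\dagger)$ is orbit-concave for every fixed unitary $W$. Condition on $x_2,\dots,x_m$ and apply the one-factor case to $x_1$. This replaces $\Sigma$ by its average under the first factor, which is again positive definite. Repeat for $x_2,\dots,x_m$. ∎

### A.2 Proof of Lemma 2

*Construction.* Let $\kappa=18\log(4p)$. For $\lambda>0$ define
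$$
R=(M+\lambda)^{-1},\qquad u=MR\phi,\qquad d(\lambda)=\operatorname{tr}MR,\qquad w(\lambda)=e^{\kappa d(p\lambda)},
$$
and set
$$
G(M)=\int_0^\infty w\,\|u\|^2\,d\lambda .
$$
Since $\int_0^\infty\mu^2(\mu+\lambda)^{-2}d\lambda=\mu$, we have $\int_0^\infty\|u\|^2d\lambda=\ell(M)$. Also $0\le d\le N$, so $\ell\le G\le e^{\kappa N}\ell$.

Both $w$ and $\|u\|^2$ decrease in $\lambda$. The integrand and its derivatives in $M$ are $O((1+\lambda)^{-2})$, locally uniformly in $M$. Thus $G$ is smooth and can be differentiated under the integral.

Fix $M$ and $\Delta=-i[A,M]$. Primes denote derivatives along $M+t\Delta$ at $t=0$, and dots denote derivatives in $\lambda$. We must prove
$$
-G''\ge(p-1)\,G'^2/G. \tag{A1}
$$
Work in an eigenbasis of $M$, with eigenvalues $\mu_j$. In this basis $\Delta_{jj}=0$.

*Derivatives.* We have $R'=-R\Delta R$ and $R''=2R\Delta R\Delta R$. From $d=N-\lambda\operatorname{tr}R$ we get $d'=\lambda\operatorname{tr}(\Delta R^2)=0$ and $d''=-2B$, where
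$$
B(\lambda)=\sum_{j,k}\frac{\lambda\,|\Delta_{jk}|^2}{(\lambda+\mu_j)^2(\lambda+\mu_k)} .
$$
Therefore $w'=0$ and $w''=-2\kappa B(p\lambda)\,w$.

Put $b=\lambda\Delta R\phi$ and $J=\sum_j|b_j|^2/(\lambda+\mu_j)$. The identity $\|u\|^2=\partial_\lambda(\lambda\|\phi\|^2-\lambda^2\phi^\dagger R\phi)$ gives $(\|u\|^2)''=-2\dot J$. Since $J$ vanishes at $0$ and at $\infty$, integration by parts yields
$$
-\tfrac12G''=\int_0^\infty(-\dot w)\,J\,d\lambda+\kappa\int_0^\infty w\|u\|^2B(p\lambda)\,d\lambda. \tag{A2}
$$
Next, $u=\phi-\lambda R\phi$ gives $u'=Rb$. Thus $|G'|\le2\int w\|u\|\,\|Rb\|\,d\lambda$, and Cauchy–Schwarz gives
$$
\frac{G'^2}{G}\le4\sum_jT_j,\qquad T_j=\int_0^\infty\frac{w\,|b_j|^2}{(\lambda+\mu_j)^2}\,d\lambda. \tag{A3}
$$

We compare (A2) and (A3) through two auxiliary quantities. Let $s_j=\mu_j/p$ and $I_j=[s_j/4,s_j/2]$, and define
$$
\alpha_j=\frac1{\mu_j^2}\int_0^{s_j}w|b_j|^2d\lambda,\qquad
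\beta_j=\sum_k\frac{|\Delta_{jk}|^2}{\mu_j(\mu_j+\mu_k)}\int_{I_j}w\|u\|^2d\lambda .
$$

*Lower bound on $-G''$.* For $\lambda\le s_j$ we have $\lambda+\mu_j\le2\mu_j$ and
$$
-\dot w\ge\kappa w\,\frac{p\mu_j}{(\mu_j+p\lambda)^2}\ge\frac{\kappa p\,w}{4\mu_j}.
$$
So the first term of (A2) is at least $\frac{\kappa p}8\sum_j\alpha_j$.

For $\lambda\in I_j$, the number $z=p\lambda$ lies in $[\mu_j/4,\mu_j/2]$. Then $z/(z+\mu_j)^2\ge1/(8\mu_j)$ and $z+\mu_k\le\mu_j+\mu_k$. So the second term of (A2) is at least $\frac\kappa8\sum_j\beta_j$. Together,
$$
-G''\ge\frac\kappa4\sum_j(p\alpha_j+\beta_j). \tag{A4}
$$

*Upper bound on $T_j$.* The range $\lambda\le s_j$ contributes at most $\alpha_j$. For the remaining range, fix $s\in I_j$. Since $\dot b=\Delta Ru$, Cauchy–Schwarz gives
$$
|\dot b_j|^2\le\|u\|^2\sum_k\frac{|\Delta_{jk}|^2}{(\lambda+\mu_k)^2}.
$$
Using that $\|u\|$ decreases and that $s+\mu_k\ge(\mu_j+\mu_k)/(4p)$, we obtain
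$$
\int_s^\infty|\dot b_j|^2d\lambda\le4p\,\|u(s)\|^2\sum_k\frac{|\Delta_{jk}|^2}{\mu_j+\mu_k}.
$$
Hardy's inequality states that
$$
\int_s^\infty\frac{|b_j(\lambda)-b_j(s)|^2}{(\lambda-s)^2}\,d\lambda\le4\int_s^\infty|\dot b_j|^2d\lambda .
$$
With $|b_j(\lambda)|^2\le2|b_j(s)|^2+2|b_j(\lambda)-b_j(s)|^2$, it gives
$$
\int_{s_j}^\infty\frac{|b_j|^2}{(\lambda+\mu_j)^2}\,d\lambda\le\frac{2|b_j(s)|^2}{\mu_j}+32p\,\|u(s)\|^2\sum_k\frac{|\Delta_{jk}|^2}{\mu_j+\mu_k}. \tag{A5}
$$
The $j$th term of $d(p\lambda)=\sum_k\mu_k/(\mu_k+p\lambda)$ is at least $2/3$ at $\lambda=s$ and at most $1/2$ for $\lambda\ge s_j$. All other terms decrease in $\lambda$. Hence, for $\lambda\ge s_j$,
$$
w(\lambda)\le e^{-\kappa/6}w(s)=(4p)^{-3}w(s).
$$
Multiply (A5) by $(4p)^{-3}w(s)$ and average over $s\in I_j$, an interval of length $\mu_j/(4p)$. We find
$$
T_j\le\alpha_j+\frac{8p\,\alpha_j+128p^2\beta_j}{(4p)^3}\le\frac2p\,(p\alpha_j+\beta_j). \tag{A6}
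$$

*Conclusion.* Equations (A3), (A4) and (A6) give $-G''\ge\frac{p\kappa}{32}\,G'^2/G$. If $p\ge2$, then $\kappa>32$. If $1\le p\le2$, then $\kappa>16$ and $p/2\ge p-1$. In both cases (A1) follows. ∎

### A.3 Proof of Theorem 1

Assume $\phi\ne0$. Take $p=r/2$, $\Sigma=\psi\psi^\dagger+\tau\mathbb 1$ with $\tau>0$, and $M=g\Sigma g^\dagger$. Then $\ell(M)=|f|^2+\tau\|\phi\|^2$. Lemmas 1 and 2 give
$$
\mathbb E|f|^{2p}\le\mathbb E\,G(M)^p\le G(\mathbb EM)^p\le(4p)^{18Np}\big(\mathbb E|f|^2+\tau\|\phi\|^2\big)^p .
$$
Let $\tau\to0$ and take the $2p$th root. ∎

### A.4 Proof of Theorem 2

*First bound.* Passing from a reverse Hölder inequality to a logarithmic bound is familiar from the theory of martingale weights [19]. We do it with an explicit function. Take $G$ from Lemma 2 with $p=2$, and put
$$
K=8^{18N},\qquad Y=(K\ell/G)^4\in[1,K^4],\qquad\Phi=\log\ell+\tfrac34Y .
$$
Along an orbit direction, let $x=\ell'/\ell$ and $y=G'/G$. Then $(\log\ell)''=-x^2$, and (A1) gives $(\log G)''\le-2y^2$. Therefore
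$$
Y''\ge4Y\big[2y^2-x^2+4(x-y)^2\big]\ge\tfrac43x^2 ,
$$
where we used $2y^2+4(x-y)^2\ge\frac43x^2$ and $Y\ge1$. So $\Phi''\ge0$, and $-\Phi$ is orbit-concave. With $M$ as in A.3, Lemma 1 gives
$$
\mathbb E\log\ell(M)+\tfrac34K^4\ge\mathbb E\,\Phi(M)\ge\Phi(\mathbb EM)\ge\log\mathbb E\,\ell(M).
$$
Let $\tau\downarrow0$ by monotone convergence. This yields $\Lambda(f)\le8^{72N}\le e^{150N}$.

*Second bound.* We reveal the variables in random order and bound the loss through entropy, as in the entropic proof of Chang's inequality [20].

For a set $S$ of variables, let $Z_S=\mathbb E[\,|f|^2\mid x_S]$, which is positive almost surely. Fix $x_S$ with $Z_S>0$. Then $\nu=|f|^2/Z_S$ is a probability density in the remaining variables. The restriction of $f$ is a program of width $N$, so Jensen's inequality and Theorem 1 give
$$
\mathbb E\,\nu\log\nu\le\log\mathbb E\,\nu^2\le36N\log8\le75N .
$$
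The marginals of $\nu$ are $\nu_j=Z_{S\cup\{j\}}/Z_S$. Relative entropy with respect to a product measure is superadditive, so
$$
\sum_{j\notin S}\mathbb E\,\nu_j\log\nu_j\le75N. \tag{A7}
$$

Each $\nu_j$ is a nonnegative trigonometric polynomial of degree at most two with mean one, so $\nu_j\le5$. Put $v=\mathbb E(\nu_j-1)^2$. Since $t\log t-t+1\ge(t-1)^2/10$ on $[0,5]$, we have $v\le10\,\mathbb E\,\nu_j\log\nu_j$. We claim that $-\mathbb E\log\nu_j\le29v$.

- If $v\le1/16$, Cauchy–Schwarz on the four nonconstant Fourier modes gives $|\nu_j-1|\le2\sqrt v\le1/2$. The inequality $-\log t\le1-t+(t-1)^2$, valid for $t\ge1/2$, then gives $-\mathbb E\log\nu_j\le v$.
- If $v>1/16$, we use Mahler's inequality [12]. For a polynomial $\pi(z)=\sum_ka_kz^k$ of degree at most four, it gives $|a_2|\le\binom42\exp\mathbb E\log|\pi(e^{ix})|$. Applied to $e^{2ix}\nu_j(x)$, it yields $-\mathbb E\log\nu_j\le\log6\le29v$.

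By (A7), $\sum_{j\notin S}(-\mathbb E\log\nu_j)\le c_0N$ with $c_0=290\cdot75$. When $k$ variables remain hidden, revealing a uniformly chosen one thus lowers $\mathbb E\log Z_S$ by at most $c_0N/k$. The process starts at $\log\mathbb E|f|^2$ and ends at $\mathbb E\log|f|^2$. Summing over $k=1,\dots,m$ proves the bound. ∎

### A.5 Proofs of Lemma 3 and Corollary 1

Conjugating the generators and the observable, we may assume that all $W_j$ are the identity. The maps $\mathcal L_j=[V_j,\cdot\,]$ are Hermitian for the Hilbert–Schmidt inner product, and
$$
U^\dagger\hat OU=e^{i\theta_1\mathcal L_1}\cdots e^{i\theta_m\mathcal L_m}\hat O .
$$
Let $\mathcal S_j$ be the span, over all parameters, of $e^{i\theta_j\mathcal L_j}\cdots e^{i\theta_m\mathcal L_m}\hat O$. Then $\mathcal S_m\subseteq\dots\subseteq\mathcal S_1$ and $\dim\mathcal S_1=D$. Each $\mathcal S_j$ is invariant under $\mathcal L_j$.

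Define $A_j$ on $\mathcal S_1$ as $-\mathcal L_j$ on $\mathcal S_j$ and zero on its orthogonal complement. It is Hermitian, and it has integer spectrum when $\theta_j$ is uniform. With $\psi=\hat O$ and $\phi$ the projection of $\rho$ onto $\mathcal S_1$, this represents $C$ as a program of width $D$, with the variables in reverse order. The direct sum of the programs for $C(\theta+v)$ and $-C(\theta)$ has width $2D$. This proves Lemma 3.

Each $\partial_jC$ is a uniform limit of difference quotients, which are programs of width $2D$. They have degree one if $C$ does. Theorem 1 passes to the limit directly. Theorem 2 passes to the limit by Fatou's lemma, because the logarithms are uniformly bounded above.

Minkowski's inequality now gives
$$
\big\|\,\|\nabla C\|^2\big\|_{r/2}\le\sum_j\|\partial_jC\|_r^2\le(2r)^{36D}\,\Gamma^2 .
$$
For the logarithm, let $a_j=\|\partial_jC\|_2^2/\Gamma^2$ and omit the indices with $a_j=0$. These weights sum to one, so concavity gives
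$$
\mathbb E\log\frac{\|\nabla C\|^2}{\Gamma^2}\ge\sum_ja_j\,\mathbb E\log\frac{(\partial_jC)^2}{\|\partial_jC\|_2^2}\ge-L .\qquad∎
$$

### A.6 Proofs of Lemma 4 and Theorems 3 and 4

Let $Q$ be the probability that both $|X_1|$ and $|X_2|$ exceed $\epsilon$. Given the magnitudes, the signs of nonzero slopes are independent and unbiased. Hence
$$
H(\epsilon)=2h(Q/4)+4h\big((P-Q)/2\big),\qquad 0\le P-Q\le\min(P,1-P). \tag{A8}
$$
Both arguments of $h$ lie in $[0,1/4]$. On this interval $h$ is increasing and $h(x)\ge2H_0x$. Thus $H\ge H_0\,(Q+4(P-Q))\ge H_0P$. Also $2h(Q/4)\le2h(1/4)=H_0$, so $H>H_0$ forces $(P-Q)/2\ge q$. This proves Lemma 4.

Put $Y=mX_1^2/\Gamma^2$ and $t=m\epsilon^2/\Gamma^2$, so that $P=\operatorname{Prob}(Y>t)$. By isotropy, $Y$ is distributed as the product of $\|\nabla C\|^2/\Gamma^2$ and the independent variable $m\xi_1^2/\|\xi\|^2$, where $\xi$ is a standard Gaussian vector in $\mathbb R^m$. The latter variable has mean one and second moment at most three. By Jensen's inequality, its mean logarithm is at least $\mathbb E\log\xi_1^2>-2$. Corollary 1 therefore gives
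$$
\mathbb EY=1,\qquad\mathbb EY^2\le3e^{150D},\qquad\mathbb E\log Y\ge-L-2 .
$$

For Theorem 3, Markov's inequality gives $2q\le P\le1/t$, which is the lower bound. The variable $Y-1-\log Y$ is nonnegative and has mean at most $L+2$. It is at least $\log(1/t)-1$ on the event $Y\le t$, whose probability is at least $2q$. Hence $\log(1/t)\le1+(L+2)/(2q)$, which is the upper bound.

For Theorem 4, the Paley–Zygmund inequality gives
$$
\operatorname{Prob}(Y>1/4)\ge\frac{9}{16\,\mathbb EY^2}\ge\frac3{16}e^{-150D}.
$$
If $H(\epsilon)\le\eta$, Lemma 4 gives $P\le\eta/H_0<\frac3{16}e^{-150D}$. Hence $t>1/4$, that is, $\Gamma<2\epsilon\sqrt m$. Take the infimum over such $\epsilon$. ∎

### A.7 Proofs of Theorem 5 and Corollary 2

In this subsection $c'$ is the ordinary derivative of $c$. Independence gives $\Gamma^2=m\|c'\|_2^2\|c\|_2^{2(m-1)}$, which proves the first limit. For the second, $|X_1|$ has the law of
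$$
|C|\cdot\Big(\sum_j\frac{c'(\theta_j)^2}{c(\theta_j)^2}\Big)^{1/2}\cdot\frac{|\xi_1|}{\|\xi\|}.
$$
Both $\log|c|$ and $\log|c'|$ are integrable. The law of large numbers gives $m^{-1}\log|C|\to\mathbb E\log|c|$. The logarithm of the middle factor is $o(m)$ in probability, because the maximum of $m$ identically distributed integrable variables is $o(m)$ in probability. The logarithm of the last factor is also $o(m)$ in probability.

Consequently $P\to1$ if $m^{-1}\log\epsilon$ stays a fixed distance below $\mathbb E\log|c|$, and $P\to0$ if it stays a fixed distance above. Lemma 4 excludes both cases when $H(\epsilon)\ge H_1$. In the first case $H\ge H_0P>\eta$ for large $m$, uniformly over smaller thresholds. In the second case (A8) gives $H\to0$. This locates $\epsilon_{\rm S}$ and proves Theorem 5.

For Corollary 2, choose orthonormal states $|*\rangle,|0\rangle,\dots,|m\rangle$. Take the initial state $(|*\rangle+|0\rangle)/\sqrt2$, all $W_j=\mathbb 1$, and
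$$
\hat O=|*\rangle\langle m|+|m\rangle\langle*|,\qquad V_j=i\big(|j\rangle\langle j-1|-|j-1\rangle\langle j|\big).
$$
Gate $j$ rotates the plane of $|j-1\rangle$ and $|j\rangle$ by $\theta_j$, so $C=\prod_j\sin\theta_j$. The evolved observables span the $m+1$ operators $|*\rangle\langle j|+|j\rangle\langle*|$, so $D=m+1$. Since $\|\sin\|_2=2^{-1/2}$ and $\mathbb E\log|\sin\theta|=-\log2$, Theorem 5 gives the first claim.

Finally, $\Gamma/\sqrt m=2^{-m/2}$ and $\mathbb E|X_1|\le\sum_j\mathbb E|\partial_jC|=m(2/\pi)^m$. At $\epsilon=0.95^m\,2^{-m/2}$, Markov's inequality gives
$$
P\le m\Big(\frac{2\sqrt2}{0.95\,\pi}\Big)^m\le m\,(0.95)^m .
$$
By (A8), $H(\epsilon)=O(P\log(1/P))\le e^{-\Omega(D)}$. ∎
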